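# A logarithmic gain law for consensus from aggregate relative measurements over persistently exciting graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns $n$ single integrators on an undirected network with unknown time-varying weights. Each edge of a spanning tree collects weight at least $\mu$ in every window of length $T$, and any other pair of agents may also be linked. Each agent measures only the weighted sum of its relative states. The rate of the linear protocol saturates as its gain $k$ grows, and Roy Chowdhury and Sukumar asked whether another control law can do better.

Suppose the tree has radius $R$ and is not a star. We prove that the best rate which deterministic local controllers of incremental gain $k$ can guarantee, from bounded initial disagreement, lies between
$$\frac{1}{RT}\ln\Big(1+\frac{k\mu}{n-1}\Big)\quad\text{and}\quad\frac{\ln\big(256(R-1)(1+k\mu)\big)}{(R-1)T}.$$
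The upper bound allows arbitrary memory, nonlinearity and agent-dependent design. The positive part of the linear protocol achieves the lower bound with the diameter in place of $R$. It converges to the maximum rather than the average. In the same setting, no continuous, well-posed local controller guarantees finite-time consensus. Finally, on a path with $n\ge4$, the worst-case rate of the positive-part law is within an absolute factor of that of any schedule of gains in $[0,k]$, even one chosen with complete information.

## I. Introduction

Agents that cooperate over an unreliable network often need to agree on a common value. Their links fade and recover, and the network may be disconnected at every instant. The standard model is
$$\dot x_i=u_i,\qquad y_i=\sum_{j}w_{ij}(t)(x_j-x_i),\tag{1}$$
where $y_i$ is the measurement of agent $i$. The standard protocol is $u_i=ky_i$.

Roy Chowdhury and Sukumar [1] estimated the exponential rate of this protocol when the weights of a spanning tree are persistently exciting (PE). On a static network the rate is proportional to $k$. They observed that on a PE network it saturates, and left open whether a modified control law can improve it. Here we determine how the rate can grow with the gain when each agent may process $y_i$ in any causal way.

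Most earlier rate estimates concern a prescribed protocol. Moreau [2] and Martin and Girard [3] treat the linear law under integral connectivity conditions, and [4] treats decaying excitation. Chitour, Mason and Prandi [5] find, in fixed dimension, the order of the worst decay rate of a PE gradient flow. Chen, Liu and Huang [6] synchronize unstable linear agents over jointly connected networks, provided the instability is below a threshold set by the network. Olshevsky and Tsitsiklis [7] prove a lower bound on convergence time for a whole class of protocols, namely smooth averaging rules without memory.

Nonlinear laws can behave differently. When agents read the values of their neighbors separately, maximizing algorithms reach consensus in finite time under joint connectivity [8]. One-sided interactions and positive-only actuation are studied in [9], [10], so the idea of a one-sided law is not new. In [11], a nonlinear function of $y_i$ gives finite-time consensus under conditions on the switching.

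This article shows that a one-sided law removes saturation, even though the agents cannot separate the terms of $y_i$. Its guaranteed rate grows like $\ln k$. The main work is the converse, which shows that memory, heterogeneity and nonlinearity cannot improve this order for any tree other than a star. We know of no earlier bound of this kind over all causal local controllers.

The converse uses indistinguishable executions, a method from distributed computing that Függer, Nowak and Schwarz [12] applied to consensus rates in directed message-passing networks. The mechanism here is specific to (1). A circulation around a triangle changes no measurement, so faint transient links can conceal an offset across a persistent one. We also use the familiar device of summing over a sorted cut, as in [13], and a two-particle comparison in the spirit of Karlin and McGregor [14].

Section II fixes the terminology. Section III contains the results and their proofs. Section IV works out a four-agent example, and Section V concludes.

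## II. Preliminaries

### A. Graph theory terminology

The agents are $1,\dots,n$. A *network* $W$ is a family of bounded measurable functions $w_{ij}=w_{ji}\ge0$ on $[0,\infty)$, one for each pair of agents. Fix a spanning tree $\mathcal G_T$. As in [1], [15], the pairs outside the tree are called *cycle edges*.

The *eccentricity* of a node is its largest distance in $\mathcal G_T$ to another node. The smallest eccentricity is the radius $R$, attained at a *center*. The largest is the diameter $d$. In a tree, $R=\lceil d/2\rceil$. The tree is a *star* if $d\le2$. Otherwise $n\ge4$ and $R\ge2$.

The *flow* on an edge is $f_{ij}=w_{ij}(x_j-x_i)=-f_{ji}$, so that $y_i=\sum_jf_{ij}$. The *disagreement* is $\Delta=\max_ix_i-\min_ix_i$. We write $z^+=\max(z,0)$.

### B. Notions from system theory

**Definition II.1.** The class $\mathcal W=\mathcal W(\mathcal G_T,T,\mu)$ consists of the networks such that
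$$\int_t^{t+T}w_e(s)\,ds\ge\mu\qquad\text{for every tree edge $e$ and all }t\ge0 .$$
No persistence is required of the cycle edges.

**Definition II.2.** A *local controller* assigns to each agent $i$ a map from locally bounded measurable signals $y_i$ to locally integrable inputs $u_i$. Let $\xi_i[y_i](t)=\int_0^tu_i$ be the resulting displacement. The controller has *gain at most $k$* if
$$\big|\xi_i[y_i](t)-\xi_i[\tilde y_i](t)\big|\le k\int_s^t|y_i-\tilde y_i|\tag{2}$$
whenever $y_i=\tilde y_i$ on $[0,s]$ and $s\le t\le s+T$.

Taking $t=s$ shows that such a controller is causal. The maps may differ between agents and may depend on $\mathcal G_T$, $T$ and $\mu$. The agents have no absolute positions, no readings of the weights and no separate message channel.

Condition (2) holds for every law $u_i=\phi_i(t,y_i)$ that is $k$-Lipschitz in $y_i$. It holds for every linear time-invariant filter whose step response is bounded by $k$ on $[0,T]$. By Gronwall's inequality, it also holds, for some $k$, for every dynamic controller with uniformly Lipschitz state and output equations.

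Suppose $y=F(t,x)$, where $F$ is measurable in $t$, uniformly Lipschitz in $x$, and $F(t,0)=0$. By (2), the map $y\mapsto F(\cdot,x(0)+\xi[y])$ is a contraction in $L^\infty$ on short intervals of a fixed length. Hence any measurement history has a unique closed-loop continuation for all time.

**Definition II.3.** The *guaranteed rate* of a controller is the supremum of those $\gamma$ for which $e^{\gamma t}\Delta(t)$ is bounded for every $W\in\mathcal W$ and every initial state with $\Delta(0)\le1$. The bound may depend on $W$ and $x(0)$. The supremum of the guaranteed rate over all local controllers of gain at most $k$ is denoted $\gamma^*(k)$.

**Theorem II.1 (comparison principle).** *Let $A(t)$ be bounded and measurable with nonnegative off-diagonal entries. If $\dot z\ge A(t)z$ almost everywhere and $z(t_0)\ge0$, componentwise, then $z(t)\ge0$ for $t\ge t_0$.*

This standard fact holds because $A+cI$ is nonnegative for large $c$, and therefore so is the transition matrix.

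## III. Main Result

Besides the linear protocol, we consider the *one-sided law*
$$u_i=k\,y_i^+ .\tag{3}$$

**Theorem III.1.** *Let $\mathcal G_T$ be a tree of radius $R$ that is not a star. For all $k,\mu,T>0$,*
$$\boxed{\ \frac{1}{RT}\ln\Big(1+\frac{k\mu}{n-1}\Big)\ \le\ \gamma^*(k)\ \le\ \frac{\ln\big(256(R-1)(1+k\mu)\big)}{(R-1)T}\ }\tag{4}$$
*The law (3) achieves the lower bound with $d$ in place of $R$, from every initial state.*

**Proof.** We begin with the lower bound.

**Lemma III.1.** *Let $W\in\mathcal W$, and let $N$ be the eccentricity of an agent with the largest initial value. Under (3), all agents converge to that value, and*
$$\Delta(t)\le(n-1)\Big(1+\frac{k\mu}{n-1}\Big)^{-\lfloor t/(NT)\rfloor}\Delta(0).\tag{5}$$
*With $N=n-1$, the same holds under a weaker assumption: for each integer $m\ge0$, the graph $\mathcal H_m$ of pairs with $\int_{mT}^{(m+1)T}w_{ij}\ge\mu$ is connected.*

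*Proof.* Every $x_i$ is nondecreasing. Along a solution, $\dot x_i=\kappa_i(t)y_i$ with $\kappa_i\in\{0,k\}$. Theorem II.1 therefore gives $x_i\le M:=\max_jx_j(0)$. Put
$$e_i=M-x_i,\qquad V=\sum_ie_i,$$
so that $\Delta\le V\le(n-1)\Delta$.

Suppose $x_i<x_j$, and let $S=\{l:x_l\le x_i\}$. Flows inside $S$ cancel, and $f_{ll'}\ge0$ for $l\in S$, $l'\notin S$. Hence
$$-\dot V=k\sum_ly_l^+\ \ge\ k\sum_{l\in S}y_l\ \ge\ k\,w_{ij}(x_j-x_i).$$
The outer inequality also holds when $x_i\ge x_j$.

Write $V_m=V(mT)$ and $e_i^m=e_i(mT)$. By monotonicity, $x_j-x_i\ge e_i^{m+1}-e_j^m$ throughout $[mT,(m+1)T]$. Integration gives
$$k\mu\,(e_i^{m+1}-e_j^m)\le V_m-V_{m+1}\qquad\text{for }ij\in\mathcal H_m.\tag{6}$$

Let $A_m=\{i:k\mu e_i^m\le V_0-V_m\}$. The set $A_0$ contains the maximal agent. By monotonicity and (6), $A_{m+1}$ contains $A_m$ and all its neighbors in $\mathcal H_m$. Under either assumption, $A_N$ therefore contains every agent.

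Summing over the $n-1$ agents other than the maximal one gives $k\mu V_N\le(n-1)(V_0-V_N)$. Rearranging and iterating proves (5). ∎

Since $N\le d$, the last assertion of the theorem follows. To obtain the radius, let a center use the input $1/T$ during $[0,T]$ while the other agents stand still, and apply (3) afterwards. This controller has gain $k$. Since $\Delta(0)\le1$, the center is maximal at time $T$. Lemma III.1 then applies with $N=R$ and proves the lower bound in (4).

For the upper bound, fix a controller of gain at most $k$ and put $p=R-1\ge1$. Since $d\ge2R-1$, the tree contains a path
$$l_p,\dots,l_1,l_0,\ r_0,r_1,\dots,r_p .$$
Write $a=l_0$ and $b=r_0$. Deleting the edge $ab$ splits the tree into two *sides*. Let $\chi$ be the indicator vector of the side containing $b$.

For a signal $y=(y_1,\dots,y_n)$ and an offset $\eta$, define
$$x^\eta=\eta\chi+\xi[y].$$
We say that given weights *explain $y$ for $\eta$* if $y_i=\sum_jw_{ij}(x_j^\eta-x_i^\eta)$ for every $i$. If this holds at all times, then $x^\eta$ is the closed-loop solution from $\eta\chi$. We will construct one signal that can be explained for a slowly shrinking interval of offsets.

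Fix $h\in(0,T/6]$ and set
$$\tau=T-3h,\qquad\omega=4\mu/h,\qquad\Lambda=256\,p\,(1+k\mu).$$
A *round* starts at each multiple of $\tau$ and consists of three consecutive *slots* of length $h$. All weights vanish between rounds. Every window of length $T$ contains a complete round. An *epoch* is an interval $[t_m,t_{m+1})$ with $t_m=mp\tau$, and it contains $p$ rounds.

**Lemma III.2.** *Let $y$ be given on $[0,t_m)$, and let $I$ be a compact interval of positive length. There are an extension of $y$ to $[0,t_{m+1})$ and a compact interval $I'\subset I$, with $|I'|=|I|/\Lambda$, such that the following hold for every $\eta\in I'$.*

*(a) On the epoch, $y$ is explained for $\eta$ by measurable weights in $[0,2\omega]$ that give each tree edge an integral of at least $\mu$ in each round.*

*(b) The disagreement of $x^\eta$ is at least $|I'|$ at some time in the epoch.*

*Proof.* Number the rounds of the epoch $j=1,\dots,p$. Put
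$$\rho=\frac{|I|}{64p},\qquad\delta=\frac{\rho}{8(1+k\mu)} .$$

**Step 1: the first and third slots.** Let $E_j=\{l_{j-1}l_j,\ r_{j-1}r_j\}$. Round $j$ has the following pattern, and all weights not mentioned are zero.

- In the first slot, every tree edge except $ab$ and those in $E_j$ has weight $\omega$.
- In the second slot, denoted $S_j$, only edges among $a,b,l_j,r_j$ may be active. Their weights are chosen in Step 3.
- In the third slot, the two edges in $E_j$ have weight $\omega$.

No edge active in a first or third slot joins the two sides. The equations for $y$ in these slots therefore do not involve the offset.

Let $U_j$ be the set of agents separated from $a$ and $b$ when $E_j$ is deleted from the tree. Then $l_j,r_j\in U_j$. We claim that the measurements of $U_j$, up to the start of $S_j$, depend neither on the offset nor on the weights in the second slots of this epoch.

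For $j=1$ this holds because $U_1$ is isolated from its complement during the first slot. Suppose it holds for some $j<p$. The set $U_{j+1}$ lies in $U_j$ and contains none of $a,b,l_{j-1},r_{j-1},l_j,r_j$. Its agents therefore measure zero from the start of $S_j$ until the next round. In the first slot of that round, $U_{j+1}$ is isolated from its complement. This proves the claim.

**Step 2: a nominal offset.** For $t\in S_j$, let $G_j(t)$ be the value that $\xi_{r_j}-\xi_{l_j}$ would take if both agents measured zero during $S_j$. By Step 1, the continuous functions $G_1,\dots,G_p$ are fixed before any of the remaining choices. Define
$$B_j(\eta)=\{t\in S_j:|G_j(t)+\eta|<8\rho\}.$$
By Fubini's theorem, $\int_{\mathbb R}\sum_j|B_j(\eta)|\,d\eta=16\rho ph$. Hence some $\eta_0$ in the middle half of $I$ satisfies
$$\sum_j|B_j(\eta_0)|\le\frac{32\rho ph}{|I|}=\frac h2 .$$
Set $P_j=S_j\setminus B_j(\eta_0)$ and $I'=[\eta_0-\delta,\eta_0+\delta]$. Then $|P_j|\ge h/2$, $I'\subset I$ and $|I'|=|I|/\Lambda$.

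**Step 3: the nominal execution.** Write $x=x^{\eta_0}$. The Lipschitz function
$$\sigma(z)=\operatorname{sign}(z)\min\{1,(|z|/\rho-1)^+\}$$
vanishes for $|z|\le\rho$ and has modulus one for $|z|\ge2\rho$.

On $B_j(\eta_0)$ let all weights vanish. On $P_j$ impose the flows
$$f_{ab}=\omega(x_b-x_a),\qquad f_{cv}=\omega\delta\,\sigma(x_v-x_c)\quad\text{for }c\in\{a,b\},\ v\in\{l_j,r_j\}.\tag{7}$$
Extend $y$ by solving the closed loop under Step 1 and (7).

During $S_j$, the measurements of $l_j$ and $r_j$ are bounded by $2\omega\delta$. By (2), each of their displacements differs from the one used in Step 2 by at most $2k\omega\delta h=8k\mu\delta\le\rho$. Consequently
$$|x_{r_j}-x_{l_j}|\ge6\rho\qquad\text{on }P_j.\tag{8}$$

**Step 4: the other offsets.** Let $\eta=\eta_0+\zeta$ with $|\zeta|\le\delta$. Passing from $x$ to $x^\eta$ changes each difference of states by at most $\delta\le\rho/8$. Thus (8) gives (b). Moreover, a difference of modulus at least $\rho$ keeps its sign and is multiplied by a factor in $[7/8,9/8]$.

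Outside the sets $P_j$, the nominal weights already explain $y$ for $\eta$. At a time in $P_j$ there are two cases.

*Case 1: $|x_b-x_a|\ge\rho$.* Keep every flow. Each edge with nonzero flow has a difference of modulus at least $\rho$, so dividing its flow by the new difference gives a nonnegative weight. The weight of $ab$ lies in $[8\omega/9,8\omega/7]$, and the others are at most $\omega/7$.

*Case 2: $|x_b-x_a|<\rho$.* By (8), some $v\in\{l_j,r_j\}$ satisfies $|x_v-x_a|\ge3\rho$. Take $v=l_j$ if both do. Then $|x_v-x_b|\ge2\rho$ as well, so $|f_{bv}|=|f_{va}|=\omega\delta$. Add a circulation around the triangle $a,b,v$:
$$f'_{ab}=f_{ab}+\omega\zeta,\qquad f'_{bv}=f_{bv}+\omega\zeta,\qquad f'_{va}=f_{va}+\omega\zeta .$$
Keep the other flows. No measurement changes.

Now $f'_{ab}=\omega(x_b^\eta-x_a^\eta)$, so we give $ab$ the weight $\omega$. The other two modified flows do not reverse sign, because $|\zeta|\le\delta$. Every nonzero flow off the edge $ab$ thus has modulus at most $2\omega\delta$. It also has the sign of the new difference, whose modulus is at least $7\rho/8$. It is therefore produced by a weight in $[0,2\omega/7]$.

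In both cases the remaining edges receive weight zero, and the resulting weights are measurable. In each round, $ab$ collects at least $(8\omega/9)(h/2)\ge\mu$. Every other tree edge collects at least $\omega h\ge\mu$. This proves (a). ∎

Apply Lemma III.2 repeatedly, starting from $I_0=[0,1]$. This gives a signal $y$ on $[0,\infty)$ and nested compact intervals $I_m$ of length $\Lambda^{-m}$. Let $\eta$ be their common point.

By (a), $x^\eta$ is the closed-loop solution for a network in $\mathcal W$, and $\Delta(0)\le1$. By (b), there are times $s_m\ge mp\tau$ with $\Delta(s_m)\ge\Lambda^{-m-1}$. The guaranteed rate is therefore at most
$$\frac{\ln\Lambda}{p(T-3h)}.\tag{9}$$
Letting $h\to0$ completes the proof of Theorem III.1. ∎

**Note III.1.** Large weights are not the cause of the upper bound. With $h=T/6$, all weights in the construction are at most $48\mu/T$, and (9) is twice the right side of (4).

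**Note III.2.** The linear protocol guarantees at most $(\ln4)/T$, whatever its gain. To see this, take a leaf $v$ with neighbor $v'$. Alternate two phases of length $T/2$: first give weight $2\mu/T$ to $vv'$ alone, then to all pairs not containing $v$.

Start from $x_v=1$, with all other states zero. The agents other than $v,v'$ keep a common value $x_*$, and $x_*\le x_{v'}\le x_v$. In the first phase $x_v$ moves by at most $\Delta/2$. In the second, $x_*$ moves by at most $\Delta/(n-1)$. Each phase thus leaves at least half of the disagreement.

Saturation can therefore be removed, but speed is expensive. For a fixed tree that is not a star,
$$\frac1{RT}\le\liminf_{k\to\infty}\frac{\gamma^*(k)}{\ln k}\le\limsup_{k\to\infty}\frac{\gamma^*(k)}{\ln k}\le\frac1{(R-1)T}.$$

Laws such as $u_i=\operatorname{sign}(y_i)|y_i|^{1/2}$ have infinite gain, but the construction limits them too. Call a local controller *continuous* if it is causal and each $\xi_i$ is continuous from $L^\infty[0,t]$ to $C[0,t]$ for every $t$. Call it *well posed* if every initial state and measurement history have a global closed-loop continuation whenever the weights are nonnegative, bounded, measurable in $t$ and continuous in $x$. Uniqueness is not required. Every continuous law $u_i=\phi_i(y_i)$ with $z\phi_i(z)\ge0$ has both properties.

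**Corollary III.1.** *Let $\mathcal G_T$ not be a star. For every continuous, well-posed local controller, there are a network in $\mathcal W$ with weights at most $48\mu/T$ and a closed-loop solution with $\Delta(0)\le1$ such that $\Delta(t)>0$ at arbitrarily large times.*

*Proof.* Take $h=T/6$. In Step 1, fix in advance a solution for each isolated group $U_j$. Apart from solvability, (2) was used only to obtain (8). That step concerns the $2p$ reference measurements of Step 2, which do not depend on $\delta$. By continuity at these signals, (8) holds for every sufficiently small $\delta\in(0,\rho/8]$. Lemma III.2 therefore holds with some $|I'|>0$, and the nested intervals give the required solution. ∎

**Corollary III.2.** *Consider scalar agents $\dot x_i=\lambda x_i+u_i$ with $\lambda>0$, and let $\mathcal G_T$ not be a star. The law (3) gives exponential consensus for every $W\in\mathcal W$ if*
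$$k\mu>(n-1)(e^{\lambda dT}-1).$$
*Conversely, if a local controller of gain at most $k$ keeps $\Delta$ bounded whenever $W\in\mathcal W$ and $\Delta(0)\le1$, then*
$$1+k\mu\ge\frac{e^{\lambda(R-1)T}}{256(R-1)} .$$

*Proof.* Multiplying $x$, $y$ and $u$ by $e^{-\lambda t}$ gives (1) and leaves (3) unchanged. Lemma III.1 then proves the first claim.

For a general controller, integration by parts shows that the transformed controller satisfies (2) with $ke^{\lambda(t-s)}$ in place of $k$. Step 3 uses only $t-s\le h$, so (9) holds with gain $ke^{\lambda h}$. Boundedness of $\Delta$ forces the transformed rate to be at least $\lambda$. Let $h\to0$. ∎

The upper bound in (4) uses cycle edges and limited information. Our last result needs neither. It concerns systems
$$\dot x_i=\kappa_i(t)\,y_i,\qquad0\le\kappa_i(t)\le k,\tag{10}$$
whose measurable gains may be chosen centrally, with knowledge of the whole state and of all future weights.

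**Theorem III.2.** *Let $\mathcal G_T$ be the path $1,\dots,n$ with $n\ge4$, and let $k,\mu,T>0$. There are an initial state, a constant $c>0$, and a periodic network in $\mathcal W$ with no active cycle edges and weights at most $2\mu/T$, such that every schedule (10) satisfies*
$$\Delta(t)\ge c\,\exp\Big(-\frac{82\,t}{nT}\ln\Big(1+\frac{k\mu}{n}\Big)\Big).$$

By Lemma III.1, the law (3) guarantees at least $\frac1{nT}\ln(1+k\mu/n)$. On the path it is thus optimal among the schedules (10) up to the factor 82, for every size and gain.

**Proof.** Let $m=\lfloor n/2\rfloor$ and $K=k\mu$. Take $x_i(0)=0$ for $i\le m$ and $x_i(0)=1$ for $i>m$. Only path edges will be active, so Theorem II.1 gives $x_{i+1}-x_i\ge0$ at all times.

*Reduction to the two halves.* Let $(\alpha_i)_{i\le m}$ solve (10) with boundary value $\alpha_{m+1}\equiv0$. Let $(\beta_j)_{j>m}$ solve it with $\beta_m\equiv0$. Both start from the all-ones vector. For $i\le m<j$, the quantity $Z_{ij}=x_j-x_i-\alpha_i\beta_j$ starts at zero and satisfies
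$$\dot Z_{ij}=\kappa_i\sum_{i'}w_{ii'}(Z_{i'j}-Z_{ij})+\kappa_j\sum_{j'}w_{jj'}(Z_{ij'}-Z_{ij}).$$
The boundary values $Z_{m+1,j}=x_j-x_{m+1}$ and $Z_{i,m}=x_m-x_i$ are nonnegative. Theorem II.1 gives $Z\ge0$, and hence
$$\Delta\ge\alpha_1\beta_n.\tag{11}$$

Relabel either half as $1,\dots,M$ by distance from its boundary node $0$, where $M\in\{m,n-m\}$. Call its solution $z$, and write $(\mathcal A\psi)_i=\sum_{i'}w_{ii'}(\psi_{i'}-\psi_i)$. Suppose that $\psi_0=0$, that $\psi$ jumps only downward, and that
$$\dot\psi_i\le\min\{0,\ k(\mathcal A\psi)_i\}.\tag{12}$$
Then $\dot\psi_i\le\kappa_i(\mathcal A\psi)_i$ for every schedule. By Theorem II.1, the inequality $z\ge\psi$ is preserved.

*The case $K\le9n$.* Give every path edge the constant weight $\mu/T$. The function
$$\psi_i=e^{-\theta t}\sin\frac{\pi i}{2M+1},\qquad\theta=\frac{4K}{T}\sin^2\frac{\pi}{4M+2}\le\frac{\pi^2K}{n^2T},$$
satisfies (12). By (11), the decay exponent is at most $2\pi^2K/(n^2T)$. Concavity gives $K/n\le(9/\ln10)\ln(1+K/n)$, and $18\pi^2/\ln10<82$.

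*The case $K>9n$.* Measure time in units of $T/2$ and weights in units of $2\mu/T$. The gain bound becomes $K$. Split $m+2=p+r+s$ into integers that are as equal as possible, with $p$ the largest. Then
$$p\ge2,\qquad n/6\le p\le n/2,\qquad r,s\ge n/8 .$$
Put $\nu=(2Kp+n^2/4)^{-1}$ and $\varepsilon=\nu s$. Since $sM\le m(n-m)\le n^2/4$, we have $\varepsilon M\le1$.

The network has period $p$. During $[q,q+1)$, for $q=0,\dots,p-1$, put $j=r+q$. Give the edge $(j-1,j)$ of each half the weight $\varepsilon$, and all other path edges the weight one. Each edge has weight one for at least half of every window of length two, so the network belongs to $\mathcal W$. Note that $M-j+1\ge s$.

On one period, define
$$\psi_i(t)=\begin{cases}\varepsilon i/4,&i<j,\\[2pt]1-K\nu t-\nu(M-i)(M-i+1)/2,&i\ge j.\end{cases}$$
The first expression is at most $1/4$. The second lies in $[1/2,1]$, because $M(M-1)\le n^2/4$. Thus $\psi$ jumps downward when $j$ increases. Direct calculation gives:

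- $(\mathcal A\psi)_i=0$ for $1\le i<j-1$;
- $(\mathcal A\psi)_{j-1}=\varepsilon(\psi_j-\psi_{j-1})-\varepsilon/4\ge0$ if $j\ge2$;
- $(\mathcal A\psi)_j\ge\nu(M-j)-\varepsilon\ge-\nu$;
- $(\mathcal A\psi)_i=-\nu$ for $i>j$.

Hence (12) holds with gain $K$.

Let $\varphi_i=\min(i,r)/r$. At the start of the period $\psi\le\varphi$, and at its end $\psi\ge(\varepsilon r/4)\varphi$. By linearity and induction, $z_M\ge\frac12(\varepsilon r/4)^{\lfloor t/p\rfloor}$. By (11), the decay exponent in the original units is at most
$$\frac4{pT}\ln\frac{8Kp+n^2}{rs}\le\frac{24}{nT}\ln\Big(256\Big(1+\frac Kn\Big)\Big)\le\frac{82}{nT}\ln\Big(1+\frac Kn\Big).$$
The last step uses $1+K/n>10$. ∎

## IV. Example

Consider four agents on a path, so that $d=3$ and $R=2$. Take $T=\mu=1$. Edges $12$ and $34$ have weight 2 during the first half of each period, and edge $23$ has weight 2 during the second half. This network is never connected, and its rates can be computed in closed form.

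For the linear law, put $q=e^{-2k}$. The difference of the two outer gaps is multiplied by $q$ in each period. On the subspace where these gaps are equal, the period map has determinant $q^2$ and trace $2q+(1-q)^2/2$. The rate is therefore
$$2k-2\operatorname{arsinh}\big(\sinh(k)/\sqrt2\big),$$
which saturates at $\ln2$.

The table compares this rate with the bounds for the whole class $\mathcal W$. Its entries are rounded evaluations of the formulas.

| | $k=1$ | $k=10$ | $k=100$ | $k=10^4$ |
|---|---|---|---|---|
| Linear law on this network | 0.49 | 0.69 | 0.69 | 0.69 |
| Guarantee (5) for the law (3) | 0.10 | 0.49 | 1.18 | 2.70 |
| Lower bound in (4) | 0.14 | 0.73 | 1.77 | 4.06 |
| Upper bound in (4) | 6.24 | 7.94 | 10.16 | 14.76 |

On this particular network, the law (3) does much better than its guarantee. If $x_1\le x_2\le x_3\le x_4$ initially, the period map of the errors $x_4-x_i$ is triangular with diagonal entries $e^{-k}$. The rate is then $k$. Both logarithmic upper bounds in Section III instead use weights that are small but nonzero, so a fading link can cost more than one that switches off completely.

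## V. Concluding Remarks

The saturation observed in [1] can be removed by taking the positive part of the protocol. For every persistent tree other than a star, with arbitrary cycle edges, the best guaranteed rate of a local controller grows logarithmically in its gain. In the same setting, continuous, well-posed local controllers cannot guarantee finite-time consensus.

The fast laws given here do not preserve the average. Theorem III.1 does not cover agents that exchange messages or measure individual links. It determines the coefficient of $\ln k$ only between $1/(RT)$ and $1/((R-1)T)$. Closing this gap, and treating stars and randomized controllers, are left open.
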